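# A short proof of the optimality conditions for energy-constrained control problems with an $L^\infty$-term in the cost

Claude

*Autonomous unpublished manuscript*

**Summary.** Court, Kunisch and Pfeiffer obtained first and second-order optimality conditions for evolution control problems with a bound on the energy of the control and a cost involving the state at a free interior time. These conditions concern a time-reparameterized problem. They are proved again here, under the same smoothness and well-posedness assumptions and with the same growth constants. Since the energy is homogeneous in the control, the feasible set has explicit polar coordinates near each boundary point. One Taylor expansion in these coordinates gives the Lagrange multiplier, its sign, and both second-order conditions. An active constraint with a null multiplier is also covered. The adjoint state is defined by transposition, and it equals the solution of the usual adjoint system whenever that solution exists.

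## 1 Introduction

We study the problem
$$
\begin{cases}
\displaystyle\max_{\tau,\ \tilde u}\ \int_0^T \ell(\tilde y,\tilde u)\,dt+\phi_1(\tilde y(\tau))+\phi_2(\tilde y(T)),\\[2mm]
\displaystyle\text{subject to: }\ \dot{\tilde y}=f(\tilde y,\tilde u),\quad \tilde y(0)=y_0,\quad \int_0^T\|\tilde u\|_U^2\,dt\le\gamma .
\end{cases}\tag{1}
$$
Both the control $\tilde u$ and the time $\tau\in[0,T]$ are unknown. If $\phi_1\ge0$, maximizing over $\tau$ turns the second term into the $L^\infty$-norm of $\phi_1\circ\tilde y$.

Court, Kunisch and Pfeiffer [5] move $\tau$ to a fixed position by a change of time, a method also used for hybrid parabolic systems in [6]. Their main result is the optimality theory for the transformed problem at a point with $0<\tau<T$ [5, Propositions 1–6]. It consists of Hamiltonian formulas for the gradient and the Hessian, a multiplier rule, a second-order necessary condition, and a sufficient condition for quadratic growth. Our purpose is to prove all of these by a shorter argument.

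Most of the work in [5] concerns an active energy constraint, and each condition is obtained by a different method:

- The multiplier comes from the Karush–Kuhn–Tucker theorem.
- The necessary condition rests on a metric regularity lemma, proved with the implicit function theorem.
- The sufficient condition requires extending coercivity to an enlarged cone, followed by an argument by contradiction.

The general theory is divided in the same way; see Maurer and Zowe [11], Bonnans and Shapiro [3], and G. Wachsmuth [14]. Another classical route introduces a squared slack variable and then invokes the theory of equality constraints [2, Section 3.3.2], [8]. For ball constraints imposed at almost every time, we refer to Casas and Kunisch [4].

Here these three arguments are replaced by one computation. Let $J$ be the cost, $L$ the Lagrangian, and $\bar x$ a control–time pair at which the constraint is active. Every nearby feasible pair $x$ is reached by taking a tangent step $h$ and then rescaling the control so that an amount $\delta\ge0$ of energy is left unused. For an explicit number $\bar\lambda$, and without any optimality assumption,
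$$
J(x)-J(\bar x)=DJ(\bar x).h-\bar\lambda\,\delta+\tfrac12D^2L(\bar x,\bar\lambda).h^2+o(\|h\|^2+\delta).
$$
Since $h$ and $\delta$ vary independently, the optimality conditions can be read from the three terms. No theorem of constrained optimization is used.

The ingredients have classical sources. Rescaling a tangent step is the standard retraction onto a sphere [1], and the formula for $\bar\lambda$ is the analogue of the Rayleigh quotient. The number $\delta$ is a slack variable. The derivatives are computed by the usual Lagrangian argument [9, Section 1.6], as in [5]. We combine it with the transposition method [10], which makes the auxiliary product spaces and operators of [5, Section 3.2] unnecessary. The contribution of this note is the use of $(h,\delta)$ as coordinates on the feasible set, and the resulting common proof of all the conditions.

Section 2 gives the assumptions and the change of time. In Section 3 we compute the derivatives, establish the expansion, and deduce the optimality conditions.

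**Notation.** Indices denote partial derivatives. The symbols $D$ and $D^2$ denote derivatives with respect to all variables other than the multipliers $p$ and $\lambda$. For a bilinear form $B$ we write $B.h^2=B.(h,h)$. We set $[p]_1=p(1^+)-p(1^-)$.

## 2 Formulation of the problem

### 2.1 Setting

The framework is that of [5]. Let $Y\subset X\equiv X'\subset Y'$ be a Gelfand triple, with $X$ a real Hilbert space and $Y$ a reflexive Banach space. The duality between $Y$ and $Y'$ is written $\langle\cdot,\cdot\rangle$, in either order. Let $U$ be a Hilbert space, $y_0\in X$, $\gamma>0$, and
$$W(a,b)=L^2(a,b;Y)\cap W^{1,2}(a,b;Y').$$
The mappings $\ell:X\times U\to\mathbb R$, $f:Y\times U\to Y'$ and $\phi_1,\phi_2:X\to\mathbb R$ are of class $C^2$. We assume the following.

- **A0.** The Nemytskii operator of $\ell$ is $C^2$ from $W(0,T)\times L^2(0,T;U)$ to $L^1(0,T)$.
- **A1.** The Nemytskii operator of $f$ is $C^2$ from $W(0,T)\times L^2(0,T;U)$ to $L^2(0,T;Y')$.
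- **A2.** For each control in $L^2(0,T;U)$ and each initial value in $X$, the state equation has exactly one solution in $W(0,T)$.
- **A3.** For each $(\tilde y,\tilde u)\in W(0,T)\times L^2(0,T;U)$, the map $z\mapsto(\dot z-f_y(\tilde y,\tilde u).z,\ z(0))$ is a bijection from $W(0,T)$ onto $L^2(0,T;Y')\times X$.

The derivatives of the Nemytskii operators are given pointwise by those of $\ell$ and $f$. Indeed, difference quotients that converge in $L^1$ or $L^2$ converge almost everywhere along a subsequence.

Besides Taylor's formula, the bounded inverse theorem and the implicit function theorem, we use two standard facts. First, since $Y$ is reflexive, the dual of $L^2(a,b;Y')$ is $L^2(a,b;Y)$ [7]. Second, $W(a,b)$ embeds continuously in $C([a,b];X)$, and for $p,z\in W(a,b)$ one has [13, Chapter 7]
$$\int_a^b\big(\langle\dot p,z\rangle+\langle p,\dot z\rangle\big)\,ds=(p(b),z(b))_X-(p(a),z(a))_X .$$

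### 2.2 Change of the time variable

For $\tau\in(0,T)$, let $\pi(\cdot,\tau):[0,2]\to[0,T]$ be the piecewise affine map sending $0,1,2$ to $0,\tau,T$. Its slope $\dot\pi(\cdot,\tau)$ equals $\tau$ on $(0,1)$ and $T-\tau$ on $(1,2)$. This slope is affine in $\tau$, with derivative $\dot\pi_\tau=1$ on $(0,1)$ and $\dot\pi_\tau=-1$ on $(1,2)$.

Set $y=\tilde y\circ\pi(\cdot,\tau)$, $u=\tilde u\circ\pi(\cdot,\tau)$ and $x=(u,\tau)$. The state equation becomes
$$\dot y=\dot\pi(\cdot,\tau)f(y,u)\ \text{ on }(0,2),\qquad y(0)=y_0,\tag{2}$$
while the cost and the energy become
$$J(x)=\int_0^2\dot\pi(s,\tau)\,\ell(y,u)\,ds+\phi_1(y(1))+\phi_2(y(2)),\qquad E(x)=\int_0^2\dot\pi(s,\tau)\|u\|_U^2\,ds .$$
For interior times, problem (1) therefore reads
$$\max_{x\in\mathcal O}\ J(x)\quad\text{subject to: }\ G(x):=E(x)-\gamma\le0 .\tag{P}$$
Here $\mathcal O=L^2(0,2;U)\times(0,T)$ is an open subset of the Hilbert space $V=L^2(0,2;U)\times\mathbb R$. As in [5], local optimality refers to the norm $\|(v,\theta)\|^2=\|v\|_{L^2}^2+\theta^2$ of $V$. The Lagrangian is
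$$L(x,\lambda)=J(x)-\lambda G(x).$$

Write $W=W(0,2)$. Composition with $\pi(\cdot,\tau)$ is an isomorphism from $W(0,T)$ onto $W$, and likewise for the Lebesgue spaces. It commutes with Nemytskii operators, and time derivatives acquire the factor $\dot\pi$. Hence A0 and A1 hold on $(0,2)$. By A2, equation (2) has a unique solution $S(x)\in W$. By A3, the bounded operator
$$z\in W\ \mapsto\ \big(\dot z-\dot\pi(\cdot,\tau)f_y(y,u).z,\ z(0)\big)\in L^2(0,2;Y')\times X\tag{3}$$
is bijective, and thus an isomorphism.

## 3 First and second-order optimality conditions

Assumptions A0–A3 are in force throughout this section. We fix $\bar x=(\bar u,\bar\tau)\in\mathcal O$ and set $\bar y=S(\bar x)$. Without arguments, $\dot\pi$ stands for $\dot\pi(\cdot,\bar\tau)$. Let $W_0=\{z\in W: z(0)=0\}$.

### 3.1 Linearized system and adjoint state

**Lemma 1.** *The mappings $S$ and $J$ are $C^2$ on $\mathcal O$, and $DS$ and $D^2S$ take their values in $W_0$. The function $z=DS(\bar x).(v,\theta)$ is the solution of*
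$$\dot z=\dot\pi\,Df(\bar y,\bar u).(z,v)+\theta\,\dot\pi_\tau f(\bar y,\bar u),\qquad z(0)=0.\tag{4}$$

*Proof.* The map $(y,x)\mapsto(\dot y-\dot\pi(\cdot,\tau)f(y,u),\,y(0)-y_0)$ is $C^2$, and its derivative in $y$ is the isomorphism (3). The implicit function theorem gives a local $C^2$ branch of zeros through each point $(S(x),x)$. By uniqueness, this branch is $S$. Then $J$ is $C^2$ by composition. Differentiating (2) gives the other assertions. ∎

The Hamiltonian is
$$H(y,u,p,\lambda)=\ell(y,u)+\langle p,f(y,u)\rangle-\lambda\|u\|_U^2 .$$
Its derivative $H_y$ does not depend on $\lambda$.

**Lemma 2.** *There is a unique $\bar p\in L^2(0,2;Y)$, called the adjoint state, such that for all $z\in W_0$*
$$\int_0^2\langle\bar p,\dot z\rangle\,ds=\int_0^2\dot\pi\,H_y(\bar y,\bar u,\bar p).z\,ds+D\phi_1(\bar y(1)).z(1)+D\phi_2(\bar y(2)).z(2).\tag{5}$$

*Proof.* By (3), the map $Az=\dot z-\dot\pi f_y(\bar y,\bar u).z$ is an isomorphism from $W_0$ onto $L^2(0,2;Y')$. The linear form
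$$g(z)=\int_0^2\dot\pi\,\ell_y(\bar y,\bar u).z\,ds+D\phi_1(\bar y(1)).z(1)+D\phi_2(\bar y(2)).z(2)$$
is continuous on $W_0$. Identity (5) says exactly that $\bar p$ represents $g\circ A^{-1}\in L^2(0,2;Y')'=L^2(0,2;Y)$. ∎

**Remark 1.** In [5], the adjoint state is introduced as the solution, with restrictions in $W(0,1)$ and $W(1,2)$, of
$$-\dot p=\dot\pi H_y(\bar y,\bar u,p)\ \text{ on }(0,1)\cup(1,2),\qquad [p]_1=-D\phi_1(\bar y(1)),\qquad p(2)=D\phi_2(\bar y(2)).\tag{6}$$
For any $p$ with this regularity, integration by parts on both intervals turns (5) into
$$\int_0^2\langle\dot p+\dot\pi H_y(\bar y,\bar u,p),z\rangle\,ds+\big([p]_1+D\phi_1(\bar y(1)),z(1)\big)_X+\big(D\phi_2(\bar y(2))-p(2),z(2)\big)_X=0 .$$
Every such solution of (6) therefore equals $\bar p$, and the formulas below are then literally those of [5].

We prefer (5) because A0–A3 alone do not guarantee this regularity. Take $Y=X=U=\mathbb R$, $f=0$, $\phi_1=\phi_2=0$ and $\ell(y,u)=yu^2$. The assumptions hold, but (6) requires $\dot p=-\dot\pi\bar u^2$, which lies in $L^2$ only if $\bar u\in L^4$.

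### 3.2 Derivatives of the Lagrangian

**Proposition 1.** *Let $\lambda\in\mathbb R$, and evaluate $H$ and its derivatives at $(\bar y,\bar u,\bar p,\lambda)$. Let $h=(v,\theta)$ and $\hat h=(\hat v,\hat\theta)$ belong to $V$, and let $z,\hat z$ be the corresponding solutions of (4). Then*
$$DL(\bar x,\lambda).h=\int_0^2\dot\pi\,H_u.v\,ds+\theta\int_0^2\dot\pi_\tau H\,ds,\tag{7}$$
$$
\begin{aligned}
D^2L(\bar x,\lambda).(h,\hat h)={}&\sum_{i=1}^2D^2\phi_i(\bar y(i)).(z(i),\hat z(i))+\int_0^2\dot\pi\,D^2H.\big((z,v),(\hat z,\hat v)\big)\,ds\\
&+\int_0^2\dot\pi_\tau\big(\theta\,DH.(\hat z,\hat v)+\hat\theta\,DH.(z,v)\big)\,ds .
\end{aligned}\tag{8}
$$

*Proof.* Consider the $C^2$ function on $W\times\mathcal O$
$$\mathcal L(y,x)=\phi_1(y(1))+\phi_2(y(2))+\lambda\gamma+\int_0^2\big(\dot\pi(s,\tau)H(y,u,\bar p,\lambda)-\langle\bar p,\dot y\rangle\big)\,ds .$$
By (2), $L(x,\lambda)=\mathcal L(S(x),x)$. By (5), $\mathcal L_y(\bar y,\bar x)$ vanishes on $W_0$, which contains the values of $DS$ and $D^2S$. The chain rule thus reduces to
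$$DL(\bar x,\lambda).h=\mathcal L_x(\bar y,\bar x).h,\qquad D^2L(\bar x,\lambda).(h,\hat h)=D^2\mathcal L(\bar y,\bar x).\big((z,h),(\hat z,\hat h)\big).$$
Since $\dot\pi(\cdot,\tau)$ is affine in $\tau$, these are (7) and (8). ∎

The block-operator formula of [5, Proposition 2] is the last identity, with $z(1)$ and $z(2)$ listed as separate arguments.

### 3.3 Polar coordinates on the feasible set

In this subsection we suppose that $G(\bar x)=0$. No optimality is assumed. The argument rests on the homogeneity relation
$$E(\rho u,\tau)=\rho^2E(u,\tau).$$
Introduce the radial direction $r=(\bar u,0)$ and the tangent space $\mathcal C=\ker DG(\bar x)$. Homogeneity gives $DG(\bar x).r=2\gamma\neq0$, so that $V=\mathcal C\oplus\mathbb Rr$. The number
$$\bar\lambda=\frac{DJ(\bar x).r}{2\gamma}\tag{9}$$
is the only one for which $DL(\bar x,\bar\lambda).r=0$.

For small $h=(v,\theta)\in\mathcal C$ and small $\delta\ge0$, define
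$$\Phi(h,\delta)=\big(\rho\,(\bar u+v),\ \bar\tau+\theta\big),\qquad\text{where}\quad\rho=\sqrt{\frac{\gamma-\delta}{E(\bar x+h)}} .$$
By homogeneity $G(\Phi(h,\delta))=-\delta$, so this point is feasible.

**Lemma 3.** *Suppose that $G(\bar x)=0$, and let $\bar\lambda$ be given by (9).*

(i) *Every feasible $x$ close enough to $\bar x$ can be written $x=\Phi(h,\delta)$, with $(h,\delta)\to0$ as $x\to\bar x$.*

(ii) *As $\eta:=\|h\|^2+\delta\to0$,*
$$\|\Phi(h,\delta)-\bar x\|^2=\|h\|^2+o(\eta),\tag{10}$$
$$J(\Phi(h,\delta))-J(\bar x)=DJ(\bar x).h-\bar\lambda\,\delta+\tfrac12D^2L(\bar x,\bar\lambda).h^2+o(\eta).\tag{11}$$

*Proof.* (i) Given $x=(u,\tau)$, set $\delta=-G(x)$ and $h=(\kappa u-\bar u,\ \tau-\bar\tau)$. The requirement $h\in\mathcal C$ is a scalar linear equation for $\kappa$, with solution
$$\kappa=\frac{2\gamma-G_\tau(\bar x)(\tau-\bar\tau)}{G_u(\bar x).u}.$$
As $x\to\bar x$, the denominator tends to $2\gamma$, so $\kappa\to1$ and $(h,\delta)\to0$. Since $E(\bar x+h)=\kappa^2(\gamma-\delta)$, we get $\rho=1/\kappa$ and $\Phi(h,\delta)=x$.

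(ii) Since $h\in\mathcal C$, we have $E(\bar x+h)=\gamma+O(\|h\|^2)$, and hence $\rho-1=O(\eta)$. Together with $\|h\|\le\eta^{1/2}$, this gives
$$d:=\Phi(h,\delta)-\bar x=h+\underbrace{(\rho-1)\,r}_{O(\eta)}+\underbrace{(\rho-1)(v,0)}_{O(\eta^{3/2})} .$$
Consequently $B.d^2=B.h^2+O(\eta^{3/2})$ for every bounded bilinear form $B$. Taking the inner product for $B$ proves (10), and in particular $\|d\|^2=O(\eta)$.

The linear form $DL(\bar x,\bar\lambda)$ vanishes at $r$ and agrees with $DJ(\bar x)$ on $\mathcal C$. Thus
$$DL(\bar x,\bar\lambda).d=DJ(\bar x).h+O(\eta^{3/2}).$$
Taylor's formula now yields
$$L(\bar x+d,\bar\lambda)-L(\bar x,\bar\lambda)=DJ(\bar x).h+\tfrac12D^2L(\bar x,\bar\lambda).h^2+o(\eta).$$
The left-hand side equals $J(\Phi(h,\delta))+\bar\lambda\delta-J(\bar x)$, which proves (11). ∎

### 3.4 Optimality conditions

#### 3.4.1 First-order conditions

**Proposition 2.** *If $\bar x$ is a local solution of* (P)*, there is exactly one $\bar\lambda\ge0$ such that*
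$$DL(\bar x,\bar\lambda)=0,\qquad\bar\lambda\,G(\bar x)=0.\tag{12}$$
*It is given by (9) when the constraint is active.*

*Proof.* If $G(\bar x)<0$, then $\bar x$ is an unconstrained local maximizer. Hence $DJ(\bar x)=0$, and $\bar\lambda=0$ is the only choice.

Let $G(\bar x)=0$. Testing (12) with $r$ shows that (9) is the only candidate. By local optimality, the right-hand side of (11) is nonpositive for small $\eta$. The choice $h=0$ gives $-\bar\lambda\delta+o(\delta)\le0$, so $\bar\lambda\ge0$. The choice $(th,0)$, with $h\in\mathcal C$ fixed, gives
$$t\,DJ(\bar x).h+\tfrac{t^2}{2}D^2L(\bar x,\bar\lambda).h^2+o(t^2)\le0$$
for small $t$ of both signs. Therefore
$$DJ(\bar x).h=0\quad\text{and}\quad D^2L(\bar x,\bar\lambda).h^2\le0\qquad\text{for all }h\in\mathcal C.\tag{13}$$
So $DL(\bar x,\bar\lambda)$ vanishes on $\mathcal C$ and at $r$, hence on $V$. ∎

By (7), the first equation in (12) consists of the weak maximum principle and the transversality condition:
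$$H_u(\bar y,\bar u,\bar p,\bar\lambda)=0\ \text{ a.e. in }(0,2),\qquad\int_0^1H(\bar y,\bar u,\bar p,\bar\lambda)\,ds=\int_1^2H(\bar y,\bar u,\bar p,\bar\lambda)\,ds .$$

#### 3.4.2 Second-order conditions: Case of a null multiplier

**Proposition 3.** *Let $\bar x$ be feasible, with $DJ(\bar x)=0$. The constraint may be active or not.*

(i) *If $\bar x$ is a local solution of* (P)*, then $D^2J(\bar x).h^2\le0$ for all $h\in V$.*

(ii) *Suppose that $D^2J(\bar x).h^2\le-\alpha\|h\|^2$ on $V$ for some $\alpha>0$. Then, for every $\beta\in(0,\alpha)$, all $x\in\mathcal O$ close enough to $\bar x$ satisfy*
$$J(x)\le J(\bar x)-\tfrac\beta2\|x-\bar x\|^2.\tag{14}$$

*Proof.* Taylor's formula reads $J(\bar x+h)-J(\bar x)=\frac12D^2J(\bar x).h^2+o(\|h\|^2)$, which gives (ii). It also gives (i) for every $h$ such that $\bar x+th$ is feasible for all small $t$ of one sign. This is the case if $G(\bar x)<0$ or $DG(\bar x).h\ne0$. The remaining case is (13) with $\bar\lambda=0$. ∎

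#### 3.4.3 Second-order conditions: Case of a positive multiplier

**Proposition 4.** *Let $\bar x$ satisfy (12) with $\bar\lambda>0$.*

(i) *If $\bar x$ is a local solution of* (P)*, then $D^2L(\bar x,\bar\lambda).h^2\le0$ for all $h\in\mathcal C$.*

(ii) *Suppose that $D^2L(\bar x,\bar\lambda).h^2\le-\alpha\|h\|^2$ on $\mathcal C$ for some $\alpha>0$. Then, for every $\beta\in(0,\alpha)$, inequality (14) holds for all feasible $x$ close enough to $\bar x$.*

*Proof.* By (12), the constraint is active, $\bar\lambda$ is the number (9), and $DJ(\bar x)$ vanishes on $\mathcal C$. Assertion (i) is contained in (13).

For (ii), write $x=\Phi(h,\delta)$ as in Lemma 3(i). Then (10) and (11) give
$$J(x)-J(\bar x)+\frac\beta2\|x-\bar x\|^2\ \le\ -\bar\lambda\,\delta-\frac{\alpha-\beta}{2}\|h\|^2+o\big(\|h\|^2+\delta\big).$$
Since $\bar\lambda>0$ and $\alpha>\beta$, the right-hand side is nonpositive when $x$ is close enough to $\bar x$. ∎

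**Remark 2.** Proposition 1 gives Propositions 1 and 2 of [5], and Proposition 2 gives Proposition 3 of [5]. Proposition 3 contains Proposition 4 of [5], and adds the necessary condition for an active constraint with a null multiplier, which is not treated there. Proposition 4 gives Propositions 5 and 6 of [5], with the same range $0<\beta<\alpha$.
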